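\documentclass[letterpaper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Priority Disclosure, Equilibrium Selection, and Information Acquisition in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what students should be told about their priorities before they pay to learn their own preferences. The market has a continuum of students, one priority order, and two schools, one of which is oversubscribed. Artemov and Pan (2026) rank three disclosure policies in this market, assuming two capacity levels, a common learning cost, and selection of the best equilibrium. We optimize over all priority disclosure policies, for any distribution of capacity that keeps the school oversubscribed and any distribution of privately known costs. Counting seats instead of students turns the problem into a linear persuasion problem with a fixed prior. With a common or uniformly distributed cost, it is optimal to pool an explicit top band, possibly empty, and reveal all other priorities. Favorable selection is not needed: unless a positive mass of students has a cost exactly equal to the largest possible gain from learning, correlated messages bring welfare arbitrarily close to the optimum in every equilibrium. With two capacity levels and a common cost, we also find the exact welfare guarantee of independent messages, which can be strictly lower.
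\end{abstract}

\section{Introduction}

An admissions authority must decide what applicants know about their place in line. It can release lottery numbers or exam ranks, report them in bands, or withhold them. This choice affects how carefully families research schools, because research pays only for a student who will have a choice to make. It also affects other families: a student who finds that a less popular school suits her leaves a seat at the popular school for someone behind her.

\citet{AP} formalize this link in a market with a continuum of students, an oversubscribed school of uncertain capacity, and a second school with room for everyone. Their Theorem 1 ranks three policies. \textit{Unknown} reveals nothing, \textit{Known} reveals each student's priority, and \textit{Coarse} reveals whether her priority is high enough that she could ever be admitted to the popular school. In the range of costs they consider, \textit{Coarse} is the best of the three at lower costs and \textit{Known} at higher costs. The theorem assumes that capacity takes two values, that everyone has the same cost, and that students play the equilibrium with the most learning. It leaves open which policy is optimal, and what can be achieved when students coordinate poorly.

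This paper answers both questions in the same two-school market. We allow any distribution of capacity under which the popular school is oversubscribed, any distribution of privately known costs, and any private, possibly correlated, messages about priorities. The designer observes neither capacity nor costs.

The difficulty is that admission chances are endogenous. Messages determine who learns, and learning determines what a priority is worth. Our first result removes this feedback by counting seats instead of students. The probability that the school has a $y$th seat does not depend on anyone's behavior. Moreover, weighting students by their demand for seats leaves their beliefs unchanged, because the weight depends only on the message. Theorem \ref{thm:value} shows that the highest welfare over all policies and equilibria is the value of a linear persuasion problem with a fixed prior, whose objective is utility per seat demanded.

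The reduction yields explicit policies. \textit{Known} is optimal for every capacity distribution exactly when utility per seat is convex in the admission chance (Proposition \ref{prop:known}). This holds, for example, when costs are uniformly distributed and some students would not learn even if sure of admission. The best equilibria are then weakly ranked \textit{Known}, \textit{Coarse}, \textit{Unknown}, which is the order Artemov and Pan observe in their three-student experiment. If instead everyone would learn when sure of admission, and the distribution function of costs is convex up to the highest cost, it is optimal to pool a top band and reveal the remaining priorities (Proposition \ref{prop:coarse}). A common cost is a special case.

Our second result dispenses with favorable equilibrium selection. Pooling can create an equilibrium in which students do not learn because they expect those ahead of them not to. Theorem \ref{thm:robust} shows that the designer can nevertheless come arbitrarily close to the optimum in \emph{every} equilibrium, provided that the cost distribution has no atom at the largest possible gain from learning. The main device is a score equal to the student's priority tier plus an undisclosed shift common to all students.

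Lastly, Theorem \ref{thm:compare} returns to two capacity levels and a common cost. It gives the optimal welfare in closed form and determines when each of the three policies attains it. If $p$ is the probability that an informed student prefers the less popular school, the optimum can exceed the best of the three by a factor arbitrarily close to $1/(1-p)$, and never by more. The theorem also gives the exact worst-equilibrium guarantee of policies that use no common randomization. This guarantee beats \textit{Known} whenever any policy does, but it can fall short of the optimum.

\subsection{Related Literature}

The closest strand studies the externalities of learning in assignment markets. \citet{Artemov} shows that students may learn less than is socially optimal, and \citet{Maxey} studies costly search in a continuum market without aggregate uncertainty. \citet{Noda} treats the disclosure of choice sets under random serial dictatorship as a design problem, and shows in a stylized environment that obscuring them can improve on full disclosure. Our model, and the insight that pooling priorities spreads incentives to learn, are due to \citet{AP}. They also remark, for their three-student game, that it may be best to pool the first student with only some types of the second. We solve the unrestricted disclosure problem in their continuum model. \citet{NW} compare hidden, revealed, and partially revealed lotteries when students know their preferences but submit short lists, which is a different friction.

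A second strand studies persuasion when only the posterior mean matters \citep{GK,Kolotilin,DM,KMS,ABSY}. There the prior is given; our contribution is to show that the school choice problem is equivalent to one of this kind. After the reduction, we verify optimality with a convex majorant, as in \citet{DM}, and the solution in Proposition \ref{prop:coarse} is a form of upper censorship \citep{KMZ}. Endogenous priors also arise in queues, where \citet{LI} handle them by linear programming and \citet{AIM} apply that approach to welfare.

A third strand studies design under unfavorable equilibrium selection. Contagion through noisy signals goes back to \citet{Rubinstein} and \citet{CvD}. The shifted score in Theorem \ref{thm:robust} adapts the construction of \citet{MOT} for finite binary-action supermodular games, and is related to the use of rank uncertainty by \citet{HLR}. In general, unfavorable selection lowers the designer's value in such games. Here it does not, because a student is affected only by those ahead of her, so contagion can follow the priority order. \citet{KST} obtain full implementation in nonatomic games with a concave potential, such as congestion games, whereas learning decisions in our model are complements.

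\section{Setup and Preliminaries}

In this section, we describe the market and the policies available to the designer, and prove three lemmas used throughout.

\subsection{Setup}

A unit mass of students choose between Schools A and B in increasing order of priority $s$, which is uniform on $[0,1]$. School A is worth 1. School B is worth $u_B^H>1$ with probability $p\in(0,1)$ and $u_B^L$ otherwise, independently across students, and its expected value is 0. School B has room for everyone. The capacity $q$ of School A is random, with $0<q\leq 1-p$, so School A fills even if everyone learns. Write
\[
G(y)=\Pr(q>y),\qquad \bar q=\E[q],
\]
and let $q^H$ be the largest point in the support of $q$. The function $G$ is nonincreasing and right-continuous, $G(0)=1$, and $G(y)>0$ if and only if $y<q^H$.

Before admissions, a student can learn her value of School B at a cost $c\geq0$. Costs are privately known and independent of everything else, with distribution function $F$. When School A is available, an uninformed student takes it, and an informed student takes it with probability $1-p$. Let $\Delta=p(u_B^H-1)$. A student who expects School A to be available with probability $m$ obtains $m$ if she does not learn, and $m(pu_B^H+1-p)-c=m+m\Delta-c$ if she does.

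For $m\in[0,1]$, let $\lambda(m)=\Pr(c\leq m\Delta)$ and $\lambda^-(m)=\Pr(c<m\Delta)$, and define
\[
v(m)=m+\E[(m\Delta-c)^+]=m+\Delta\int_0^m\lambda(t)\,dt,
\qquad d(m)=1-p\lambda(m),
\qquad U(m)=\frac{v(m)}{d(m)}.
\]
Among students with belief $m$, average utility is $v(m)$, and the demand for School A is $d(m)$ if indifferent students learn. Thus $U$ is utility per seat demanded. The function $v$ is convex, increasing, and $(1+\Delta)$-Lipschitz, with $v(0)=0$. The function $U$ is bounded, nondecreasing, and right-continuous, hence upper semicontinuous.

\subsection{Disclosure Policies}

A \emph{policy} consists of a common random draw $\theta$ and a kernel $\sigma$. The draw is independent of priorities, capacity, costs, and values. A student with priority $s$ privately receives a message $\xi$ drawn from $\sigma(\cdot\mid s,\theta)$, independently of other students given $\theta$. She decides whether to learn knowing only the policy, her message, and her cost.\footnote{The draw and the messages take values in standard Borel spaces. As usual in continuum models, population shares equal probabilities given $\theta$.} A policy is \emph{independent} if $\theta$ is constant. \textit{Unknown} sends a constant message, \textit{Known} sends $s$, and \textit{Coarse} reveals whether $s\leq q^H/(1-p)$.

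Let $x(\xi)$ be the share of recipients of $\xi$ who learn, and let $\delta(\xi)=1-px(\xi)$. The demand for School A ahead of priority $s$, the admission chance at that priority, and the belief after message $\xi$ are
\[
D_\theta(s)=\int_0^s\!\!\int\delta(\xi)\,\sigma(d\xi\mid t,\theta)\,dt,
\qquad a=G(D_\theta(s)),
\qquad m(\xi)=\E[a\mid\xi].
\]
In an \emph{equilibrium}, students with $c<m(\xi)\Delta$ learn and those with $c>m(\xi)\Delta$ do not. The condition on $x$ is therefore
\begin{align}\label{eq:equil}
\lambda^-(m(\xi))\leq x(\xi)\leq\lambda(m(\xi))\quad\text{almost surely}.
\end{align}
Equilibrium welfare is $W=\E[v(m(\xi))]$. Let $W^*$ be its supremum over all policies and all of their equilibria. A policy is \emph{optimal} if one of its equilibria attains $W^*$. The \emph{guarantee} of a policy is its lowest equilibrium welfare.

\subsection{Preliminaries}

The first lemma is the familiar monotone iteration for games with complementarities.

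\begin{lm}\label{lm:min}
Fix a policy. Let $x^0=0$ and $x^{n+1}=\lambda^-(m^n)$, where $D^n_\theta$, $a^n$, and $m^n$ are generated by $x^n$. Then $x^n$ increases to an equilibrium, and this equilibrium has the lowest welfare.
\end{lm}

\begin{proof}
Raising $x$ lowers $D_\theta$ and raises $a$ and $m$. By induction, $x^n$ is nondecreasing in $n$ and lies below every equilibrium. Let $x$ be its limit. Then $D_\theta^n\downarrow D_\theta$, so right-continuity of $G$ gives $a^n\uparrow a$ and $m^n\uparrow m$. Since $\lambda^-$ is left-continuous, $x=\lambda^-(m)$, which satisfies \eqref{eq:equil}. Every other equilibrium has weakly higher beliefs, and hence weakly higher welfare.
\end{proof}

The second lemma shows that the distribution of positive admission chances is exogenous once students are weighted by their demand.

\begin{lm}\label{lm:seats}
For every policy, every $x$, and every bounded measurable $\varphi$ with $\varphi(0)=0$,
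\[
\E[\delta(\xi)\varphi(a)]=\int_0^{q^H}\varphi(G(y))\,dy.
\]
\end{lm}

\begin{proof}
Given $\theta$, the expectation equals $\int_0^1\varphi(G(D_\theta(s)))D_\theta'(s)\,ds$. Substitute $y=D_\theta(s)$. The upper limit becomes $D_\theta(1)\geq1-p\geq q^H$, and the integrand vanishes for $y\geq q^H$.
\end{proof}

The third lemma goes in the opposite direction, from seats to priorities. Let $Y$ be uniform on $[0,q^H]$. A \emph{seat signal} is a random variable $\zeta$ drawn from a kernel $\rho(\cdot\mid Y)$. Write $M(\zeta)=\E[G(Y)\mid\zeta]$, and define
\[
\kappa_\rho(y)=\int\frac{\rho(d\zeta\mid y)}{d(M(\zeta))},
\qquad S(y)=\int_0^y\kappa_\rho(t)\,dt.
\]
Since $1\leq\kappa_\rho\leq1/(1-p)$, the function $S$ is strictly increasing and $S(q^H)\leq1$. The \emph{associated policy} is the independent policy
\[
\sigma(d\zeta\mid S(y))=\frac{\rho(d\zeta\mid y)}{d(M(\zeta))\,\kappa_\rho(y)}\qquad\text{for }y<q^H,
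\]
under which students with $s\geq S(q^H)$ receive separate messages revealing their priorities.

\begin{lm}\label{lm:implement}
For every seat signal, the associated policy has an equilibrium with welfare $q^H\,\E[U(M(\zeta))]$.
\end{lm}

\begin{proof}
Let a share $\lambda(M(\zeta))$ of the recipients of $\zeta$ learn, and let no student with $s\geq S(q^H)$ learn. Average demand at priority $S(y)$ is $1/\kappa_\rho(y)$, so $D(S(y))=y$. Hence $a=G(y)$ at priority $S(y)$, and $a=0$ for $s\geq S(q^H)$. The latter students are best responding and obtain 0. For the others, the joint measure of $(y,\zeta)$ is
\[
\frac{dy\,\rho(d\zeta\mid y)}{d(M(\zeta))}.
\]
It differs from the law of $(Y,\zeta)$ by a positive factor that depends only on $\zeta$. Therefore $m(\zeta)=M(\zeta)$, and \eqref{eq:equil} holds. Integrating $v(M(\zeta))$ against this measure gives the stated welfare.
\end{proof}

\section{Theoretical Analysis}

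We first find the optimal welfare and describe optimal policies. We then turn to equilibrium selection, and finally compare our results with the ranking of \citet{AP}.

\subsection{Unrestricted Disclosure}

\begin{thm}\label{thm:value}
For every distribution of capacity on $(0,1-p]$ and every distribution of costs,
\begin{align}\label{eq:value}
W^*=q^H\max_{\zeta}\ \E\Big[U\big(\E[G(Y)\mid\zeta]\big)\Big],
\end{align}
where the maximum is over seat signals and is attained. The independent policy associated with any maximizer is optimal.
\end{thm}

\begin{proof}
Call a law of a pair $(Z,M)$ on $[0,1]^2$ \emph{admissible} if $Z$ is distributed as $G(Y)$ and $\E[Z\mid M]=M$. Every seat signal generates an admissible law. Conversely, every admissible law is generated by the seat signal that draws $M$ from its conditional distribution given $Z=G(Y)$. The condition $\E[Z\mid M]=M$ says that $\E[(Z-M)f(M)]=0$ for all continuous $f$, so the admissible laws form a weakly compact set. Since $U$ is bounded and upper semicontinuous, the maximum is attained. By Lemma \ref{lm:implement}, the right side of \eqref{eq:value} is the welfare of an equilibrium of the associated policy.

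For the upper bound, take any policy and any equilibrium. Let $\pi(\xi)=\Pr(a>0\mid\xi)$, and put $M(\xi)=m(\xi)/\pi(\xi)$, with $M=0$ where $\pi=0$. Then $m=\pi M\leq M\leq1$. Let $\widehat\E$ denote expectation after reweighting by
\[
\frac{\delta(\xi)\one\{a>0\}}{q^H}.
\]
By Lemma \ref{lm:seats}, this defines a probability measure under which $a$ is distributed as $G(Y)$. For every bounded measurable $f$,
\[
q^H\,\widehat\E[(a-M)f(\xi)]=\E[\delta(\xi)f(\xi)(m-\pi M)]=0.
\]
Thus the reweighted law of $(a,M)$ is admissible.

Convexity of $v$ and $v(0)=0$ give $v(m)\leq\pi v(M)$. By \eqref{eq:equil} and the monotonicity of $d$, we have $\delta\geq d(m)\geq d(M)$. Hence
\[
W=\E[v(m)]\leq\E[\pi\,d(M)U(M)]\leq\E[\pi\,\delta\,U(M)]=q^H\,\widehat\E[U(M)],
\]
which is at most the right side of \eqref{eq:value}.
\end{proof}

In \eqref{eq:value}, capacity enters only through the prior, and preferences and costs enter only through $U$. The externality is the denominator of $U$: when more students in a group learn, the same seats give a choice to more students.\footnote{Structural results on linear persuasion now carry over. For example, with an atomless, full-support prior on $[0,1]$ and an upper semicontinuous objective, some optimal signal reveals the state outside countably many disjoint intervals and uses at most two messages within each interval \citep{ABSY}; see also \citet{KMS}. Since $S$ is increasing, some optimal priority policy has the same form when $G$ is continuous and strictly decreasing on $[0,q^H]$. We do not use this fact below.}

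\subsection{Known Priorities}

Let $W_k$ be the highest equilibrium welfare under \textit{Known}. A \emph{band policy} partitions priorities into finitely many intervals and tells each student her interval. \textit{Unknown} and \textit{Coarse} are band policies.

\begin{prop}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(i)] $W_k=\int_0^{q^H}U(G(y))\,dy\geq(1-p)W^*$.
\item[(ii)] \textit{Known} is optimal for every distribution of capacity on $(0,1-p]$ if and only if $U$ is convex.
\item[(iii)] Suppose that $F$ is convex on $[0,\Delta]$. Then \textit{Known} is optimal. Moreover, for every equilibrium of a band policy, every finer band policy has an equilibrium with weakly higher welfare.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Under \textit{Known}, $m=a$, so $v(m)=d(a)U(a)\leq\delta U(a)$ in every equilibrium. Lemma \ref{lm:seats} bounds welfare by the stated integral. Lemma \ref{lm:implement} attains the bound, because \textit{Known} is the policy associated with $\zeta=Y$, up to relabeling messages. Next, $(1-p)U\leq v\leq U$ and $v$ is convex. For every seat signal, Jensen's inequality gives
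\[
(1-p)\E[U(M)]\leq\E[v(M)]\leq\E[v(G(Y))]\leq\E[U(G(Y))].
\]

(ii) If $U$ is convex, $\zeta=Y$ solves \eqref{eq:value} by Jensen's inequality. Otherwise, there are $m_1<m_2$ and $t\in(0,1)$ with
\[
U(tm_1+(1-t)m_2)>tU(m_1)+(1-t)U(m_2).
\]
Here $m_1>0$, since $v(\pi m)\leq\pi v(m)$ and $d(\pi m)\geq d(m)$ imply $U(\pi m)\leq\pi U(m)$ for $\pi\in[0,1]$. Let $h=(1-p)/3$. Let $G$ equal $1$, $m_2$, and $m_1$ on consecutive intervals of lengths $h$, $(1-t)h$, and $th$, and 0 afterwards. Pooling the last two of these intervals is strictly better than revealing $Y$.

(iii) Now $d$ is concave, so $v$ and $1/d$ are both nonnegative, nondecreasing, and convex. Their product $U$ is therefore convex, and (ii) applies.

For the second claim, consider the functions $D$ on $[0,1]$ with $D(0)=0$ and difference quotients in $[1-p,1]$. They form a complete lattice under the pointwise order. For a partition $P$, let $m_P(t)$ be the average of $G\circ D$ over the band containing $t$, and let $\Gamma_PD(s)=\int_0^sd(m_P(t))\,dt$. The map $\Gamma_P$ is monotone, and its fixed points are equilibrium demands.

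Let $D$ be an equilibrium demand under $P$, so that $\Gamma_PD\leq D$, and let $P'$ refine $P$. On each band of $P$, the function $d(m_{P'}(t))$ is nondecreasing in $t$, and its average is at most $d(m_P)$ by concavity. Its average over any initial part of the band is then also at most $d(m_P)$. Hence $\Gamma_{P'}D\leq\Gamma_PD\leq D$, and Tarski's theorem gives a fixed point $D'\leq D$ of $\Gamma_{P'}$. Since $v$ is increasing and convex,
\[
\E\big[v(\E[G\circ D'\mid P'])\big]\geq\E\big[v(\E[G\circ D\mid P'])\big]\geq\E\big[v(\E[G\circ D\mid P])\big].\qedhere
\]
\end{proof}

Part (iii) applies when costs are uniform on an interval whose upper end is at least $\Delta$. The best equilibria are then ranked \textit{Known} $\succeq$ \textit{Coarse} $\succeq$ \textit{Unknown}, although learning still has a positive externality and no student makes a mistake.

\subsection{Coarse Priorities}

Suppose now that the highest cost in the support, $c_{\max}$, satisfies $0<c_{\max}<\Delta$. Let $\bar m=c_{\max}/\Delta$ be the belief at which everyone is willing to learn. On $[\bar m,1]$, the function $U$ coincides with the affine function
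\[
\ell(m)=\frac{(1+\Delta)m-\E[c]}{1-p}.
\]
The next result covers a common cost in $(0,\Delta)$, as well as costs uniform on any interval with upper end below $\Delta$.

\begin{prop}\label{prop:coarse}
Suppose that $0<c_{\max}<\Delta$ and that $F$ is convex on $[0,c_{\max}]$. Then $U(m_0)=\ell(m_0)$ has a unique solution $m_0\in(0,\bar m)$. Let
\[
y^*=\sup\Big\{y\in(0,q^H):\ G(y)>m_0\ \text{ and }\int_0^y(G(t)-\bar m)\,dt\geq0\Big\}.
\]
It is optimal to send one message to all students with $s<y^*/(1-p)$ and to reveal every other priority. All pooled students learn in the equilibrium that attains
\begin{align}\label{eq:pool}
W^*=\int_0^{y^*}\ell(G(y))\,dy+\int_{y^*}^{q^H}U(G(y))\,dy.
\end{align}
With a common cost $c$, the threshold is $m_0=c/(pu_B^H)$.
\end{prop}

\begin{proof}
As in Proposition \ref{prop:known}(iii), $U$ is convex on $[0,\bar m]$. Being right-continuous, it is continuous on $[0,\bar m)$. For $m<\bar m$, the identity $v(m)=(1-p)\ell(m)+\E[(c-m\Delta)^+]$ gives
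\[
v(m)-d(m)\ell(m)=(1-\lambda(m))\big(\E[c-m\Delta\mid c>m\Delta]-p\,\ell(m)\big).
\]
The last factor tends to $-p\,\ell(\bar m)<0$ as $m\uparrow\bar m$. Thus the convex function $U-\ell$ is positive at 0, negative just below $\bar m$, and zero at $\bar m$. It has a unique zero $m_0$ in $(0,\bar m)$ and is nonpositive on $[m_0,\bar m]$. With a common cost, $c-m_0\Delta=p\,\ell(m_0)$ gives $m_0=c/(p+\Delta)=c/(pu_B^H)$.

The set defining $y^*$ is a nonempty interval starting at 0, because $G$ is nonincreasing and $G(0+)=1$. The average of $G$ over $[0,y^*]$ is at least $\bar m$. Apply Lemma \ref{lm:implement} to the seat signal that pools $[0,y^*)$ and reveals all other values of $Y$. All pooled students learn, $S(y^*)=y^*/(1-p)$, and welfare is the right side of \eqref{eq:pool}.

To prove optimality, let $\hat m=\max\{m_0,G(y^*)\}$. Then $G\geq\hat m$ on $[0,y^*)$ and $G\leq\hat m$ on $[y^*,q^H]$. If $\hat m>m_0$, then $y^*<q^H$ and $G>m_0$ just to the right of $y^*$. The definition of $y^*$ then forces
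\begin{align}\label{eq:binding}
\int_0^{y^*}(G(y)-\bar m)\,dy=0,
\end{align}
which implies $G(y^*)<\bar m$. In either case, $m_0\leq\hat m<\bar m$.

Let $\Lambda$ be the affine function that agrees with $U$ at $\hat m$ and $\bar m$. Define $\varphi=U$ on $[0,\hat m]$ and $\varphi=\Lambda$ on $[\hat m,1]$. Convexity of $U$ on $[0,\bar m]$ implies that $\varphi$ is convex and that $\varphi\geq U$ on $[0,\bar m]$. Since $\Lambda(\hat m)\leq\ell(\hat m)$ and $\Lambda(\bar m)=\ell(\bar m)$, we also have $\varphi\geq\ell=U$ on $[\bar m,1]$. By Theorem \ref{thm:value} and Jensen's inequality,
\[
W^*\leq\int_0^{q^H}\varphi(G(y))\,dy=\int_0^{y^*}\Lambda(G(y))\,dy+\int_{y^*}^{q^H}U(G(y))\,dy.
\]
If $\hat m=m_0$, then $\Lambda=\ell$. Otherwise, $\Lambda(m)-\ell(m)$ is a multiple of $m-\bar m$, and \eqref{eq:binding} applies. In both cases, the bound equals the right side of \eqref{eq:pool}.
\end{proof}

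The designer extends the pool until one of two things happens. Either the marginal student's chance is too low to justify pooling her, even counting the seats she frees, or the pool is so diluted that its highest-cost members would stop learning.

\subsection{Equilibrium Selection}

The policies above may also have equilibria with less learning. We now show that correlated messages make the resulting loss arbitrarily small.

\begin{thm}\label{thm:robust}
Take any distribution of capacity on $(0,1-p]$ and any distribution of costs with $\Pr(c=\Delta)=0$. For every $\varepsilon>0$, there is a policy with finitely many messages under which every equilibrium has welfare at least $W^*-\varepsilon$.
\end{thm}

\begin{proof}
\emph{Step 1: A reference policy.} For $b\in(0,1)$, consider the market in which every cost above $b\Delta$ is replaced by $2\Delta$, and mark its objects by a subscript $b$. Then $\lambda_b(m)=\lambda(\min\{m,b\})$ and $v_b\leq v$. As $b\uparrow1$,
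\[
\sup_m|\lambda(m)-\lambda_b(m)|=\lambda(1)-\lambda(b)\to\Pr(c=\Delta)=0.
\]
Hence $U_b\to U$ uniformly, and $W_b^*\to W^*$ by Theorem \ref{thm:value}.

Fix $b$. Take an optimal independent policy for the modified market and an equilibrium attaining $W_b^*$. Let $D^*$ be its demand, and let the random variable $m^*$ be a student's belief in it. Students with belief $m^*$ learn there with probability at most $\lambda_b(m^*)$, and
\[
\E[G(D^*(s))\mid m^*]=m^*,\qquad \E[v(m^*)]\geq W_b^*.
\]
In the original market, the designer can draw $m^*$ for each student from its conditional distribution given $s$.

\emph{Step 2: The new policy.} Choose $\gamma\in(0,1)$ with $G(\gamma)>b$. Fix $\nu\in(0,1)$, and put
\[
w=\frac{\nu\gamma}{1-\nu+\nu\gamma}\leq\nu,
\qquad \eta=\frac{w(G(\gamma)-b)}{3}.
\]
A student's \emph{label} is $j=\lfloor m^*/\eta\rfloor$. There are finitely many labels, and we ignore labels and messages of probability zero. Let $m_j^*=\E[m^*\mid j]=\E[G(D^*(s))\mid j]$, so that $|m^*-m_j^*|\leq\eta$. By right-continuity of $G$, there is an integer $N$ such that
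\begin{align}\label{eq:tiers}
\E[G(D^*(s)+1/N)\mid j]\geq m_j^*-\eta\quad\text{for every }j.
\end{align}
A student's \emph{tier} is $k(s)=\lceil Ns\rceil$. Fix an integer $T>N$. The common draw selects one of two regimes.
\begin{itemize}
\item \emph{Regular}, with probability $1-\nu$. A common shift $z$ is drawn uniformly from $\{1,\dots,T\}$. Each student is told her label $j$ and her \emph{score} $t=k(s)+z$.
\item \emph{Special}, with probability $\nu$. Each student with $s\leq\gamma$ receives an independent draw from the distribution of $(j,t)$ in the regular regime, averaged over $s$ and $z$. All others receive a separate message.
\end{itemize}
After any message $(j,t)$, the special regime has posterior probability exactly $w$.

\emph{Step 3: Contagion.} Fix any equilibrium. We claim that
\begin{align}\label{eq:claim}
m(j,t)\geq(1-w)(m_j^*-\eta)+wG(\gamma)\qquad\text{whenever }t\leq T+1.
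\end{align}
Since $wG(\gamma)=wb+3\eta$, this inequality implies, for every $m^*$ with label $j$,
\begin{align}\label{eq:slack}
m(j,t)\geq(1-w)m^*+wb+\eta>\min\{m^*,b\}.
\end{align}
Thus $x(j,t)\geq\lambda^-(m(j,t))\geq\lambda_b(m^*)$: wherever \eqref{eq:claim} holds, students learn at least as often as in the reference equilibrium.

We prove \eqref{eq:claim} by strong induction on $t$. Consider a student with priority $s$ and score $t\leq T+1$ in the regular regime. Students in earlier tiers, if there are any, have lower scores. By the induction hypothesis, their total demand is at most $D^*(s)$. Her own tier has mass $1/N$. Her admission chance is therefore at least $G(D^*(s)+1/N)$.

Because $t\leq T+1$, the probability of score $t$ is $1/T$ for every tier $k\leq t-1$ and zero for every other tier. Given $(j,t)$ and the regular regime, $s$ thus has its distribution given $j$, truncated to $s\leq(t-1)/N$. Such a truncation cannot lower the mean of a nonincreasing function of $s$. By \eqref{eq:tiers}, her expected admission chance in this regime is at least $m_j^*-\eta$. In the special regime, she has $s\leq\gamma$, so her chance is at least $G(\gamma)$ whatever others do. This proves \eqref{eq:claim}.

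\emph{Step 4: Welfare.} The event that the regime is regular and $z\leq T-N$ has probability $(1-\nu)(1-N/T)$ and is independent of $(s,m^*)$. On this event all scores are at most $T$, so \eqref{eq:slack} gives $m(j,t)\geq m^*-\nu$. Since $v$ is nonnegative, increasing, and $(1+\Delta)$-Lipschitz,
\[
W\geq(1-\nu)\Big(1-\frac NT\Big)\big(W_b^*-(1+\Delta)\nu\big).
\]
Choosing $b$ close to 1, then $\nu$ small, and then $T$ large completes the proof.
\end{proof}

The score separates two things that \textit{Known} provides together. When $T$ is large, a typical score says nothing about the student's priority, so the benefit of pooling survives. Yet in the regular regime almost everyone ahead of her has a lower score, and learning by these students is all the assurance she needs.\footnote{The condition on costs cannot simply be dropped. If everyone has cost $\Delta$, no learning is an equilibrium of every policy and yields $\bar q$. But $U(m)=m$ for $m<1$ and $U(1)=1/(1-p)$, so $W^*\geq W_k>\bar q$ whenever capacity is bounded away from zero.}

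\subsection{Welfare Comparison}

In this section, we impose the assumptions of \citet{AP}. Capacity is $q^H$ with probability $\alpha\in(0,1)$ and $q^L$ otherwise, where $0<q^L<q^H<1-p$. All students have the same cost $c$, with $\alpha\Delta<c<\Delta$. Thus $\bar m=c/\Delta\in(\alpha,1)$. Define
\begin{gather*}
R=\frac{q^L}{1-p},\qquad K=\frac{q^H-q^L}{1-p},\qquad J=\min\Big\{R,\frac{q^H-q^L}{p}\Big\},\\
g=\alpha pu_B^H-c,\qquad \beta=\frac{1-\bar m}{\bar m-\alpha},\qquad \beta_0=\frac{1-\bar m}{\bar m}<\beta.
\end{gather*}
Let $W_c$ and $W_u$ be the highest equilibrium welfare under \textit{Coarse} and \textit{Unknown}. \citet[Propositions 1--3 and the proof of Theorem 1]{AP} show the following.
\begin{itemize}
\item \textit{Known} has a unique equilibrium, and $W_k=\bar q+R(p+\Delta-c)$.
\item $W_c=W_k+gK$ if $c\leq\Delta\bar q/q^H$, and $W_c=\bar q$ otherwise.
\item $W_u<W_c$ if $c\leq\Delta\bar q/(1-p)$, and $W_u=\bar q$ otherwise.
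\end{itemize}
Let $W^{\mathrm{ind}}$ be the supremum of the guarantees of independent policies, and write $g^+=\max\{g,0\}$.

\begin{thm}\label{thm:compare}
With two capacity levels and a common cost as above, the following hold.
\begin{enumerate}
\item[(i)] The optimal welfare, which is also the supremum of the guarantees of all policies, is
\[
W^*=W_k+g^+\min\{K,\ \beta R\}.
\]
\item[(ii)] \textit{Known} is optimal if and only if $c\geq\alpha pu_B^H$. \textit{Coarse} is optimal if and only if $c\leq\min\{\alpha pu_B^H,\Delta\bar q/q^H\}$. \textit{Unknown} is never optimal. For each $p$, the supremum of $W^*/\max\{W_k,W_c,W_u\}$ over the other parameters is $1/(1-p)$.
\item[(iii)] For independent policies,
\[
W^{\mathrm{ind}}=W_k+g^+\min\{K,\ \beta J+\beta_0(R-J)\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Here $G$ equals 1 on $[0,q^L)$ and $\alpha$ on $[q^L,q^H)$. In Proposition \ref{prop:coarse}, $\alpha>m_0$ if and only if $g>0$. Hence $y^*=q^L$ if $g\leq0$, and $y^*=\min\{q^H,(1+\beta)q^L\}$ if $g>0$. Since $U(\alpha)=\alpha$ and $\ell(\alpha)-\alpha=g/(1-p)$, equation \eqref{eq:pool} gives $W^*-W_k=g(y^*-q^L)/(1-p)$, as claimed. Theorem \ref{thm:robust} applies because $c<\Delta$.

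(ii) Rearranging shows that $K\leq\beta R$ if and only if $c\leq\Delta\bar q/q^H$. The first three claims follow by comparing (i) with the values listed above, using $W_k>\bar q$. The ratio is at most $1/(1-p)$ by Proposition \ref{prop:known}(i).

To approach this bound, fix $\alpha$, $u_B^H$, and $q^H$. For small $q^L$, we have $\alpha\Delta<\Delta\bar q/q^H<\min\{\Delta,\alpha pu_B^H\}$. Let $c$ decrease to $\Delta\bar q/q^H$. Along the way $W_c=W_u=\bar q$, while $\beta R\to K$, so
\[
W^*\to\bar q+(R+\alpha K)(p+\Delta)-(R+K)\frac{\Delta\bar q}{q^H}=\frac{\bar q}{1-p}.
\]
Now let $q^L\to0$. Then $W_k-\bar q\leq R(p+\Delta)\to0$ and $\bar q\to\alpha q^H>0$, so the ratio tends to $1/(1-p)$.

(iii) If $g\leq0$, \textit{Known} guarantees $W_k=W^*$. Assume $g>0$, and let $L=\min\{K,\beta J+\beta_0(R-J)\}$.

Under an independent policy, let $e(s)$ be the probability of learning at priority $s$, so that $D(s)=s-p\int_0^se(t)\,dt$. Define cutoffs by $D(r^L)=q^L$ and $D(r^H)=q^H$. Let $\tau$, $\mu$, and $\omega$ be the masses of learners in the top band $[0,r^L)$, the middle band $[r^L,r^H)$, and the bottom band $[r^H,1]$. Then $r^L=q^L+p\tau$ and $r^H-r^L=q^H-q^L+p\mu$. Since $\tau\leq r^L$ and $\mu\leq r^H-r^L$, we obtain $\tau\leq R$ and $\mu\leq K$. Welfare is
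\begin{align}\label{eq:bands}
W=\int_0^1\big[a+e\,(a\Delta-c)\big]\,ds=\bar q+\tau(p+\Delta-c)+\mu g-\omega c\leq W_k+\mu g.
\end{align}

\emph{Upper bound.} Take any independent policy and the equilibrium of Lemma \ref{lm:min}, and define the bands by this equilibrium. With a common cost, each $x^n$ takes only the values 0 and 1. Let $E_n$ be the set of messages that switch to learning in round $n\geq1$. Let $\tau_n$ and $\mu_n$ be the masses of their recipients in the top and middle bands, so that $\sum_n\tau_n=\tau$ and $\sum_n\mu_n=\mu$. Since $m^{n-1}>\bar m$ on $E_n$,
\begin{align}\label{eq:round}
\E\big[\one\{\xi\in E_n\}(a^{n-1}-\bar m)\big]\geq0.
\end{align}
We have $a^{n-1}\leq a$, and $a$ equals $1$, $\alpha$, and $0$ on the three bands. Thus \eqref{eq:round} gives $\mu_n\leq\beta\tau_n$ in every round.

Early rounds satisfy a stronger bound. The top-band learners of rounds $n,n+1,\dots$ do not yet learn under $x^{n-1}$, so
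\[
D^{n-1}(r^L)=q^L+p\sum_{i\geq n}\tau_i.
\]
If $\sum_{i\geq n}\tau_i\geq(q^H-q^L)/p$, then $a^{n-1}=0$ on the middle band, and \eqref{eq:round} gives $\mu_n\leq\beta_0\tau_n$. The remaining rounds form a tail of the sequence, over which the $\tau_n$ sum to at most $\min\{\tau,(q^H-q^L)/p\}\leq J$. Therefore
\[
\mu\leq\beta_0\tau+(\beta-\beta_0)J\leq\beta J+\beta_0(R-J).
\]
Together with $\mu\leq K$ and \eqref{eq:bands}, this yields $W^{\mathrm{ind}}\leq W_k+gL$.

\emph{Lower bound.} Let $L'=\min\{K,\beta J\}$, so that $0\leq L-L'\leq\beta_0(R-J)$. Fix $h\in(0,1)$, and define four disjoint intervals of priorities:
\begin{align*}
I_1&=[0,R-hJ), & C_1&=[R+L',R+L),\\
I_2&=[R-hJ,R), & C_2&=[R,R+h^2L').
\end{align*}
They lie in $[0,1]$ because $R+K<1$. Their lengths satisfy $|C_1|<\beta_0|I_1|$ and $|C_2|<\beta|I_2|$. Cut each interval into $N$ consecutive pieces of equal length. Send the message $(i,n)$ to the $n$th pieces of $I_i$ and $C_i$, and one residual message to everyone else. Recipients of the residual message have $s\geq R$, and hence $a\leq\alpha<\bar m$, so they never learn.

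We claim that, for large $N$ and in every equilibrium, all recipients of
\[
(1,1),\dots,(1,N),\ (2,1),\dots,(2,\lfloor hN\rfloor)
\]
learn. We argue by induction along this list. For a message $(i,n)$ in the list, everyone ahead of the $n$th piece of $I_i$ learns by the induction hypothesis. On that piece, for large $N$,
\[
D(s)\leq(1-p)\big(R-(1-h)hJ\big)+1/N<q^L,
\]
so $a=1$. If $i=1$, it follows that
\[
m(1,n)\geq\frac{|I_1|}{|I_1|+|C_1|}>\frac1{1+\beta_0}=\bar m.
\]
If $i=2$, let $f=(n-1)/N$. All of $I_1$ learns, as does the first fraction $f$ of each of $I_2$ and $C_2$. Both $pJ$ and $(1-p)L'$ are at most $q^H-q^L$. On the $n$th piece of $C_2$, for large $N$,
\begin{align*}
D(s)&\leq q^L+p(1-f)hJ+(1-p)fh^2L'+1/N\\
&\leq q^L+h(q^H-q^L)+1/N<q^H.
\end{align*}
Hence $a\geq\alpha$ there, and
\[
m(2,n)\geq\frac{|I_2|+\alpha|C_2|}{|I_2|+|C_2|}>\frac{1+\alpha\beta}{1+\beta}=\bar m.
\]
This proves the claim.

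In every equilibrium, $e$ thus differs from the indicator of $[0,R+L]$ on a set of measure at most $(1-h+1/N)J+(1-h^2)L'$. Since $D$ has slope at least $1-p$, the cutoffs and the masses $\tau,\mu,\omega$ are continuous in $e$ in the $L^1$ norm. At the indicator, $(\tau,\mu,\omega)=(R,L,0)$. By the equality in \eqref{eq:bands}, the guarantee approaches $W_k+gL$ when $h$ is close to 1 and $N$ is large.
\end{proof}

To interpret the theorem, note that each learner in the middle band adds $g$ to welfare, but would not learn if she knew her priority. A unit mass of top-band students can be pooled with a mass $\beta$ of such students without destroying the incentive to learn. \textit{Coarse} includes the whole mass $K$, and learning collapses when $K>\beta R$. This is why \textit{Known} comes first in the ranking of Artemov and Pan for $\Delta\bar q/q^H<c<\alpha pu_B^H$. At those costs a smaller pool is strictly better than all three policies.

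With independent messages and unfavorable selection, learning must spread one message at a time. Top-band students who are reserved for later messages still crowd School A in the early rounds. While a mass of at least $(q^H-q^L)/p$ remains reserved, the middle band has no chance of admission, and the rate of pooling falls from $\beta$ to $\beta_0$. The common shift in Theorem \ref{thm:robust} avoids this loss. For example, let $p=\alpha=1/2$, $u_B^H=2$, $q^L=0.3$, and $q^H=c=0.45$. Then
\[
W_u=W_c=0.375\ <\ W_k=0.705\ <\ W^{\mathrm{ind}}\approx0.7104\ <\ W^*=0.7125.
\]

\section{Conclusion}

This paper finds the optimal disclosure of priorities in a two-school continuum market with costly learning. Once students are weighted by the seats they demand, the problem has a fixed prior, and the shape of utility per seat determines whether pooling helps. With uniform costs, full disclosure is optimal if some students would never learn, and pooling a top band is optimal otherwise. Barring an atom of costs at the largest gain from learning, correlated messages secure nearly the optimal welfare in every equilibrium.

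The analysis has limits. The reduction uses the fact that only one school is scarce, so that a student's prospects are summarized by one number. We have found the guarantee of independent policies only for two capacity levels and a common cost. Finally, the policies that remove bad equilibria rely on long chains of reasoning about other students. The experiment of \citet{AP} suggests that such reasoning is difficult, and how these policies perform with real participants is an open question.

\begin{thebibliography}{99}

\bibitem[Anunrojwong et al.(2023)]{AIM}
Anunrojwong, J., K. Iyer, and V. Manshadi (2023): ``Information Design for Congested Social Services: Optimal Need-Based Persuasion,'' \emph{Management Science}, 69.

\bibitem[Arieli et al.(2023)]{ABSY}
Arieli, I., Y. Babichenko, R. Smorodinsky, and T. Yamashita (2023): ``Optimal Persuasion via Bi-Pooling,'' \emph{Theoretical Economics}, 18, 15--36.

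\bibitem[Artemov(2021)]{Artemov}
Artemov, G. (2021): ``Assignment Mechanisms: Common Preferences and Information Acquisition,'' \emph{Journal of Economic Theory}, 198.

\bibitem[Artemov and Pan(2026)]{AP}
Artemov, G. and S. Pan (2026): ``Priority Transparency, Admission Chances, and Information Acquisition in School Choice,'' arXiv:2608.20698.

\bibitem[Carlsson and van Damme(1993)]{CvD}
Carlsson, H. and E. van Damme (1993): ``Global Games and Equilibrium Selection,'' \emph{Econometrica}, 61, 989--1018.

\bibitem[Dworczak and Martini(2019)]{DM}
Dworczak, P. and G. Martini (2019): ``The Simple Economics of Optimal Persuasion,'' \emph{Journal of Political Economy}, 127, 1993--2048.

\bibitem[Gentzkow and Kamenica(2016)]{GK}
Gentzkow, M. and E. Kamenica (2016): ``A Rothschild--Stiglitz Approach to Bayesian Persuasion,'' \emph{American Economic Review: Papers and Proceedings}, 106, 597--601.

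\bibitem[Halac et al.(2021)]{HLR}
Halac, M., E. Lipnowski, and D. Rappoport (2021): ``Rank Uncertainty in Organizations,'' \emph{American Economic Review}, 111, 757--786.

\bibitem[Kleiner et al.(2021)]{KMS}
Kleiner, A., B. Moldovanu, and P. Strack (2021): ``Extreme Points and Majorization: Economic Applications,'' \emph{Econometrica}, 89, 1557--1593.

\bibitem[Koessler et al.(2026)]{KST}
Koessler, F., M. Scarsini, and T. Tomala (2026): ``Information Design and Full Implementation in Nonatomic Games,'' arXiv:2502.05920.

\bibitem[Kolotilin(2018)]{Kolotilin}
Kolotilin, A. (2018): ``Optimal Information Disclosure: A Linear Programming Approach,'' \emph{Theoretical Economics}, 13, 607--635.

\bibitem[Kolotilin et al.(2022)]{KMZ}
Kolotilin, A., T. Mylovanov, and A. Zapechelnyuk (2022): ``Censorship as Optimal Persuasion,'' \emph{Theoretical Economics}, 17, 561--585.

\bibitem[Lingenbrink and Iyer(2019)]{LI}
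Lingenbrink, D. and K. Iyer (2019): ``Optimal Signaling Mechanisms in Unobservable Queues,'' \emph{Operations Research}, 67, 1397--1416.

\bibitem[Maxey(2024)]{Maxey}
Maxey, T. (2024): ``School Choice with Costly Information Acquisition,'' \emph{Games and Economic Behavior}, 143.

\bibitem[Morris et al.(2024)]{MOT}
Morris, S., D. Oyama, and S. Takahashi (2024): ``Implementation via Information Design in Binary-Action Supermodular Games,'' \emph{Econometrica}, 92, 775--813.

\bibitem[Naghizadeh and Wang(2026)]{NW}
Naghizadeh, P. and J. Wang (2026): ``The Double-Edged Sword of Information: Revealed versus Hidden Lotteries in School Choice,'' arXiv:2609.34074.

\bibitem[Noda(2022)]{Noda}
Noda, S. (2022): ``Strategic Experimentation with Random Serial Dictatorship,'' \emph{Games and Economic Behavior}, 133, 115--125.

\bibitem[Rubinstein(1989)]{Rubinstein}
Rubinstein, A. (1989): ``The Electronic Mail Game: Strategic Behavior under `Almost Common Knowledge','' \emph{American Economic Review}, 79, 385--391.

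\end{thebibliography}

\end{document}
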